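# Nondegeneracy of the points of minimum for almost all minimax problems with Hölder continuous gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** We study minimax problems $\max\{f_1(x),\dots,f_m(x)\}\to\min$, $x\in R^n$, with $f_i\in C^{1,\alpha}(R^n)$ and $0<\alpha<1$. We show that for almost all of them, in the sense of prevalence, every local minimizer has affinely independent active gradients, positive multipliers and quadratic growth. This follows from a transversality theorem for points of minimum, which also applies to nonlinear programs with inequality or semidefinite constraints. The random perturbation that we use is as rough as the data. If $n\ge2$ and $\alpha<\min\{1/3,(n-1)/(2n+1)\}$, then no random perturbation with a larger Hölder exponent can replace it. For two functions and $n=2,3,4$, this bound is the exact threshold at which affine perturbations suffice to exclude minimizers where the two functions have equal values and gradients.

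**Keywords** Haar null set · Minimax problem · Strict complementarity · Transversality

**Mathematics Subject Classification (2020)** 49J35 · 90C31 · 28C20

## 1 Introduction

Consider the minimax problem
$$\max\{f_1(x),\dots,f_m(x)\}\to\min,\quad x\in R^n.$$
A. M. Rubinov asked whether its objective is typically nondifferentiable at a minimizer where more than one function is active. Zaslavski [15] showed that this is so for an open dense set of pairs of $C^1$ functions. An open dense set can have small measure, however. It is therefore natural to ask whether a given problem acquires this property with probability one after a random perturbation, and whether the standard nondegeneracy conditions then hold as well.

For smooth data this is classical. Spingarn and Rockafellar [12] proved that almost every perturbation of a nonlinear program is nondegenerate if the objective is $C^2$ and the constraints are $C^n$. See also [8,9], and [1,11] for semidefinite programs. The arguments for smooth problems rest on Sard's theorem and use at least two derivatives. Whitney's example [14] shows that the smoothness required by Sard's theorem grows with $n$. Other results replace smoothness by convexity or lower-$C^2$ structure [6], or by semialgebraicity [5].

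In this paper we show that any Hölder continuity of the gradients is enough, in every dimension. At this smoothness the ridge $\{f_i=f_j\}$ may have singular points for a set of constant perturbations of positive measure. We prove that the minimizers avoid these points.

We denote by $|\cdot|$ the Euclidean norm, and also Lebesgue measure. Closed balls are denoted by $B(x,r)$, and the relative interior and relative boundary by ri and rbd. For $\alpha\in(0,1]$, $C^{1,\alpha}$ is the space of maps whose derivative is locally $\alpha$-Hölder. A universally measurable subset of this space is *Haar null* if some Radon probability measure vanishes on all its translates. Its complement is then *prevalent* [2,7].

Fix $\alpha\in(0,1)$. Let $X_{k,i},Y_{k,i}$ be independent standard Gaussian variables, and set
$$\zeta(y)=\sum_{k\ge16}\sigma_k2^{-(1+\alpha)k}\sum_{i=1}^n\big(X_{k,i}\cos(2^ky_i)+Y_{k,i}\sin(2^ky_i)\big), \tag{1.1}$$
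where $\sigma_k=(\log k)^{-1/2}(\log\log k)^{-1/4}$. Almost surely $|X_{k,i}|+|Y_{k,i}|=O(\sqrt{\log k})=o(1/\sigma_k)$. Since $\sum_k2^{-\alpha k}\min\{1,2^kt\}\le Ct^\alpha$, the series converges almost surely in the uniform $C^{1,\alpha}$ norm, and its law is a Radon measure. The phrase "almost every $(\zeta,b)$" refers to the product of this law and Lebesgue measure on $R^m$.

The following is our main result.

**Theorem 1.1** *Let $f_1,\dots,f_m\in C^{1,\alpha}(R^n)$. For almost every $(\zeta,b)$, each local minimizer $x$ of $\Phi=\max_i\{f_i+\zeta+b_i\}$ has the following properties:*

*(i) the gradients at $x$ of the active functions are affinely independent;*

*(ii) zero is a convex combination of these gradients with positive coefficients;*

*(iii) $\Phi(y)\ge\Phi(x)+c|y-x|^2$ for some $c>0$ and all $y$ near $x$.*

*Hence the minimax problems all of whose local minimizers satisfy (i)–(iii) are prevalent in $C^{1,\alpha}(R^n,R^m)$.*

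In particular, $\Phi$ is nondifferentiable at $x$ whenever two functions are active there. We obtain Theorem 1.1 from a result which allows any locally Lipschitz outer function.

**Theorem 1.2** *Let $w\in C^{1,\alpha}(R^n)$ and $F\in C^{1,\alpha}(R^n,R^m)$. Let $\varphi:R^m\to R$ be locally Lipschitz and let $M$ be a $C^2$ submanifold of $R^m$. For almost every $(\zeta,b)$, each local minimizer $x$ of*
$$\Phi=w+\zeta+\varphi(F+b)$$
*has the following properties, where $z=F(x)+b$.*

*(a) If $z\in M$, then $\operatorname{Im}DF(x)+T_zM=R^m$.*

*(b) If $z\in M$, $\varphi$ is convex and $\partial\varphi$ is locally Lipschitz on $M$ in the Hausdorff metric, then $-\nabla(w+\zeta)(x)\in DF(x)^T\operatorname{ri}\partial\varphi(z)$.*

*(c) $\Phi$ grows quadratically at $x$, as in (iii).*

**Corollary 1.1** *Let $w,F$ be of class $C^{1,\alpha}$, and let $\mathcal K$ be a nonnegative orthant or a cone of positive semidefinite matrices. For almost every $(\zeta,b)$, each local solution of*
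$$w(x)+\zeta(x)\to\min,\quad F(x)+b\in-\mathcal K$$
*satisfies constraint nondegeneracy, strict complementarity and quadratic growth.*

For the orthant, constraint nondegeneracy is linear independence of the active gradients. For matrices it is transversality to the manifold of constant rank [11]. Equality constraints are not covered.

The next result shows that for small $\alpha$ the roughness of $\zeta$ is necessary. In particular, polynomial and $C^\infty$ perturbations cannot be used.

**Theorem 1.3** *Let $n\ge2$, $0<\alpha<\min\{1/3,(n-1)/(2n+1)\}$, $\alpha<\gamma\le1$ and $\epsilon>0$. Let $\nu$ be a Borel probability measure on $C^1(R^n,R^2)$ concentrated on $C^{1,\gamma}$. Then there are $f,g\in C^{1,\alpha}(R^n)$ with the following property. For all $(f_0,g_0)$ in a set of $\nu$-measure greater than $1-\epsilon$, the function $\max\{f+f_0,g+g_0\}$ has a unique global minimizer, and there the two functions are equal and both have zero gradient.*

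**Theorem 1.4** *Let $n\ge2$, $\alpha\ge(n-1)/(2n+1)$ and $f,g\in C^{1,\alpha}(R^n)$. For almost every pair of affine functions $(f_0,g_0)$, the function $\max\{f+f_0,g+g_0\}$ has no local minimizer at which the two functions have equal values and equal gradients.*

Thus for $n=2,3,4$ the conclusion of Theorem 1.4 holds for all $C^{1,\alpha}$ pairs if and only if $\alpha\ge1/5$, $2/7$, $1/3$, respectively. For $n\ge5$ we only locate this affine threshold in $[1/3,(n-1)/(2n+1)]$.

The idea behind Theorem 1.2 is that a point which is nearly minimizing at all scales attracts the true minimizer once a small cusp is added at it. Adding the cusp changes the law of $\zeta$ only moderately, and the minimizer cannot be in many places at once. Hence there are few such points.

Several ingredients are known. Lemma 2.1 is a form of the Cameron–Martin formula, and Lemma 2.3 is a simple case of quantitative differentiation in the spirit of [4]. Part (b) is an analog of the results on convex sets and functions in [6,10], and part (c) is a standard use of Alexandrov's theorem. The reduction of Corollary 1.1 to an exact penalty follows Clarke [3]. The winding paths in Section 4 go back to Whitney [14].

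## 2 Auxiliary results

Below, $c$ and $C$ are positive constants independent of the scale parameters. Suppose that a function $s$ is, up to an additive constant, a finite sum of the form (1.1) with numbers in place of $X_{k,i},Y_{k,i}$. We write $\|s\|$ for the Euclidean norm of the vector of these numbers.

**Lemma 2.1** *Let $\theta\in(0,1)$, and let $D$ be a Borel set of functions which is invariant under adding constants. Then*
$$\mathbb P(\zeta+s\in D)\le\mathbb P(\zeta\in D)^{1-\theta}\exp(\|s\|^2/(2\theta)).$$

*Proof* Translating a standard Gaussian vector $X$ by $a$ multiplies its density by $\exp(a\cdot X-|a|^2/2)$. Apply Hölder's inequality with exponents $1/(1-\theta)$ and $1/\theta$. ∎

For an integer $K\ge16$, $r=2^{-K}$ and $x_0\in R^n$, define the cusp
$$\chi_{x_0}(y)=\sum_{k=16}^K2^{-(1+\alpha)k}\sum_{i=1}^n\big(1-\cos(2^k(y-x_0)_i)\big).$$
Then
$$\|\chi_{x_0}\|^2\le nK\sigma_K^{-2},\qquad|\nabla\chi_{x_0}(y)|\le Cr^{\alpha-1}|y-x_0|. \tag{2.1}$$

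**Lemma 2.2** *There are $A,C_1>0$, depending only on $n$ and $\alpha$, with the following property. Let $S\subset B(x_0,2^{-16})$ be compact, $x\in S$, $|x-x_0|\le\sqrt n\,r$ and $\tau>0$. Let $\Psi$ be continuous on $S$ and satisfy*
$$\Psi(y)-\Psi(x)\ge-\tau(|y-x|+r)^{1+\alpha},\quad y\in S.$$
*Then all minimizers of $\Psi+A\tau\chi_{x_0}$ on $S$ lie in $B(x_0,C_1r)$.*

*Proof* Let $y\in S$ and $\rho=|y-x_0|\ge\sqrt n\,r$. There is $k\in[16,K]$ with $1/2<2^k|y-x_0|_\infty\le1$. The corresponding term gives $\chi_{x_0}(y)\ge c\rho^{1+\alpha}$. By (2.1), $\chi_{x_0}(x)\le Cr^{1+\alpha}$. Since $|y-x|+r\le3\rho$, the value of $\Psi+A\tau\chi_{x_0}$ at $y$ exceeds its value at $x$ by at least
$$\tau\big((Ac-9)\rho^{1+\alpha}-ACr^{1+\alpha}\big).$$
Take $A=10/c$ and then $C_1$ large. ∎

For $N\ge2$ set
$$\ell_N=2^{-(40n)^N},\qquad\epsilon_N=(N\log N)^{-1/2}.$$

**Lemma 2.3** *Let $V:R\to R$ be $H$-Lipschitz with compact support. For almost every $\beta$ there are infinitely many $N$ for which some $\mu\in[-H,H]$ satisfies*
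$$|V(\beta+e)-V(\beta)-\mu e|\le\epsilon_N|e|+4H\ell_{N+1}\quad\text{whenever }|e|\le\ell_N^2. \tag{2.2}$$

*Proof* Let $v_N$ be the function obtained by averaging $V'$ over the dyadic intervals of length $\ell_N$. The functions $v_{N+1}-v_N$ are orthogonal in $L^2$ and their partial sums are bounded. Hence their uncentered Hardy–Littlewood maximal functions $M_N$ satisfy $\sum M_N(\beta)^2<\infty$ for almost every $\beta$. Since $\sum\epsilon_N^2=\infty$, we have $M_N(\beta)\le\epsilon_N$ infinitely often.

By the Borel–Cantelli lemma, for almost every $\beta$ and all large $N$, the function $v_N$ equals a constant $\mu$ on $[\beta-\ell_N^2,\beta+\ell_N^2]$. Integrate
$$V'-\mu=(v_{N+1}-v_N)+(V'-v_{N+1})$$
from $\beta$ to $\beta+e$. The first term contributes at most $M_N(\beta)|e|$. The second has zero integral over each dyadic interval of length $\ell_{N+1}$, so it contributes at most $4H\ell_{N+1}$. ∎

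We call $h:S\to R$ *flat at* $x\in S$ if, for some $H$,
$$|h(y)-h(x)|\le H|y-x|^{1+\alpha},\quad y\in S. \tag{2.3}$$
The following proposition is our substitute for Sard's theorem.

**Proposition 2.1** *Let $S\subset R^n$ be compact, $W:S\to R$ continuous and $h:S\to R$ Lipschitz. Almost surely, for every locally Lipschitz $V:R\to R$ such that $V\circ h\le W+\zeta$ on $S$, the set*
$$\{h(x):\ x\in S,\ V(h(x))=W(x)+\zeta(x),\ h\text{ is flat at }x\}$$
*has measure zero.*

*Proof* We may modify $V$ away from $h(S)$. It therefore suffices to fix an integer $H$ and to consider $H$-Lipschitz functions $V$ with compact support and points $x$ satisfying (2.3). For large $N$ put
$$\epsilon=\epsilon_N,\qquad r=\ell_{N+1}^{1/2}=2^{-K},\qquad R=\ell_N^2=r^{1/(10n)}.$$
For a closed dyadic cube $Q$ of side $r$, let $x_Q$ be its center and $Q^*$ the dyadic cube of side $R$ containing it. For $\mu\in\epsilon\mathbb Z\cap[-H,H]$ put $\Psi_\mu=W+\zeta-\mu h$. Let $E(Q,\mu)$ be the event that some $x\in S\cap Q$ satisfies
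$$\Psi_\mu(y)-\Psi_\mu(x)\ge-3H\epsilon(|y-x|+r)^{1+\alpha},\quad y\in S\cap Q^*. \tag{2.4}$$
Let $D(Q,\mu)$ be the event that all minimizers of $\Psi_\mu$ on $S\cap Q^*$ lie in $B(x_Q,C_1r)$.

By Lemma 2.2, if $\zeta\in E(Q,\mu)$ then $\zeta+s\in D(Q,\mu)$, where $s=3AH\epsilon\chi_{x_Q}$. Since $\log K$ is comparable to $N$, we have $\epsilon/\sigma_K\to0$. Thus $\|s\|^2=o(K)$ by (2.1).

Fix $\mu$ and a cube $Q^*$ meeting $S$. At most $C$ of the events $D(Q,\mu)$, $Q\subset Q^*$, can occur together, and their total number is at most $r^{-n}$. Lemma 2.1 with $\theta=1/(10n)$ and Hölder's inequality give
$$\sum_{Q\subset Q^*}\mathbb P(E(Q,\mu))\le e^{o(K)}r^{-n\theta}\Big(\sum_{Q\subset Q^*}\mathbb P(D(Q,\mu))\Big)^{1-\theta}\le Ce^{o(K)}r^{-1/10}.$$
There are at most $Cr^{-1/10}$ such cubes $Q^*$ and at most $C/\epsilon$ values of $\mu$. So for large $N$ the expected number of cubes $Q$ for which some $E(Q,\mu)$ occurs is at most $r^{-1/2}$.

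Let $T_N$ be the union of the sets $h(S\cap Q)$ over these cubes. Then $\mathbb E|T_N|\le Cr^{1/2}$, which is summable in $N$. Hence $\limsup T_N$ is almost surely a null set. Note that it does not depend on $V$.

Now let $x$ satisfy (2.3) and $V(h(x))=W(x)+\zeta(x)$. Suppose that $\beta=h(x)$ is not exceptional in Lemma 2.3, and take a large $N$ for which (2.2) holds. Let $x\in Q$ and $y\in S\cap Q^*$. Then $e=h(y)-h(x)$ satisfies $|e|\le H(\sqrt nR)^{1+\alpha}\le R$. After rounding the slope in (2.2) to $\mu\in\epsilon\mathbb Z\cap[-H,H]$, we obtain
$$\Psi_\mu(y)-\Psi_\mu(x)\ge V(\beta+e)-V(\beta)-\mu e\ge-2H\epsilon|y-x|^{1+\alpha}-4Hr^2.$$
For large $N$ we have $4r^{1-\alpha}\le\epsilon$, so (2.4) holds. Therefore $\beta\in\limsup T_N$. ∎

## 3 Proofs of Theorems 1.1 and 1.2

Every local minimizer is an interior point of a closed ball $B$, with rational center and radius and of diameter at most $2^{-16}$, on which it is a global minimizer. We fix such a ball. The exceptional sets in our statements are projections along $x$ of sets which are Borel for the $C^1$ topology. They are therefore universally measurable, and Fubini's theorem applies to them.

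*Proof of Theorem 1.2(a)* Suppose that transversality fails at $x$. Then there is a unit vector $\eta\perp T_zM$ with $DF(x)^T\eta=0$. Choose $j$ with $\eta_j\ne0$, and let $\pi$ be the orthogonal projection along the coordinate vector $e_j$. Since $e_j\notin T_zM$, the map $\pi$ is bi-Lipschitz on a compact neighborhood $M_0$ of $z$ in $M$. Countably many pairs $(j,M_0)$ suffice, and we fix one.

Write $b=b'+\beta e_j$ with $b'\perp e_j$, and fix $b'$. Put
$$S=\{y\in B:\ \pi(F(y)+b')\in\pi(M_0)\}.$$
For $y\in S$ there is a unique number $h(y)$ such that $z(y)=F(y)+b'+h(y)e_j\in M_0$. The maps $z(\cdot)$ and $h$ are Lipschitz on the compact set $S$. Define
$$W(y)=w(y)+\varphi(z(y)),\qquad V(\beta)=\min_B\big(w+\zeta+\varphi(F+b'+\beta e_j)\big).$$
The function $V$ is locally Lipschitz, $V\circ h\le W+\zeta$ on $S$, and $S,h,W$ do not depend on $\zeta$ or $\beta$.

At the minimizer $x$ we have $h(x)=\beta$ and $V(\beta)=W(x)+\zeta(x)$. Moreover,
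$$\eta_j(h(y)-h(x))=\eta\cdot(z(y)-z(x))-\eta\cdot(F(y)-F(x)).$$
The first term on the right is $O(|y-x|^2)$, because $M$ is $C^2$. The second is $O(|y-x|^{1+\alpha})$. So $h$ is flat at $x$. By Proposition 2.1, almost surely this happens only for a null set of $\beta$. Fubini's theorem completes the proof. ∎

*Proof of Theorem 1.2(b)* Fix $b$ and put
$$G(x)=-\nabla(w+\zeta)(x),\qquad\Gamma(x)=DF(x)^T\partial\varphi(F(x)+b).$$
At a local minimizer $G(x)\in\Gamma(x)$. Linear maps commute with taking relative interiors, so we must exclude $G(x)\in\operatorname{rbd}\Gamma(x)$. We will show that a negligible shift of $\zeta$ then moves $G$ to a small but positive distance from the relative boundary, which is an event of small probability.

The set $\{x\in B:F(x)+b\in M\}$ is a countable union of sets $S$ with the following properties, for some $H,\rho>0$.

- The map $\Gamma$ is $\alpha$-Hölder on $S$ with constant $H$.
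- For $x\in S$, the set $\Gamma(x)$ contains the ball of radius $\rho$ in its affine hull about a point $a(x)$.
- $|a(x)-a(\tilde x)|\le\rho/4$ for all $x,\tilde x\in S$.

Fix $S$ and an integer $H'$. Let $\Sigma=\{(x,G):x\in S,\ G\in\operatorname{rbd}\Gamma(x)\}$, which we may assume nonempty. Let $E$ be the event that $\nabla\zeta$ has Hölder constant at most $H'$ on $B$ and some minimizer $x$ of $\Phi$ on $B$ satisfies $(x,G(x))\in\Sigma$. It is sufficient to show that $E$ has outer probability zero.

Define
$$d(x,G)=\inf\{|G-\tilde G|+H|x-\tilde x|^\alpha:\ (\tilde x,\tilde G)\in\Sigma\}.$$
Let $\Delta$ be the maximum of $d(x,G(x))$ over the minimizers $x$ of $\Phi$ on $B$.

Suppose that $x\in S$, that $G,a'\in\Gamma(x)$, and that $|a'-a(\tilde x)|\le\rho/2$ for all $\tilde x\in S$. We claim that
$$d(x,(1-t)G+ta')\ge t\rho/2,\quad0\le t\le1. \tag{3.1}$$
Indeed, given $(\tilde x,\tilde G)\in\Sigma$, choose a unit outer normal $v$ to $\Gamma(\tilde x)$ at $\tilde G$ which is parallel to its affine hull. Then $v\cdot(a(\tilde x)-\tilde G)\le-\rho$, and so $v\cdot(a'-\tilde G)\le-\rho/2$. Also $v\cdot(G-\tilde G)\le H|x-\tilde x|^\alpha$. These inequalities give (3.1).

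Let $K$ be large, $r=2^{-K}$ and $t=r^{\alpha/2}$. Consider the cells $\lambda=Q\times Q'$ meeting $\Sigma$, where $Q$ and $Q'$ run over grids of cubes of sides $r$ and $r^\alpha$. There are at most $Cr^{-2n}$ cells. For each $Q$ that occurs choose $x_Q\in S\cap Q$. Let $G_\lambda$ be the center of $Q'$, and put
$$v_\lambda=a(x_Q)-G_\lambda,\qquad l_\lambda(y)=\sum_i(v_\lambda)_i\,2^{-16}\sin(2^{16}(y-x_Q)_i).$$

Suppose that $E$ occurs with $(x,G(x))\in\lambda$. Choose $a'\in\Gamma(x)$ with $|a'-a(x_Q)|\le Cr^\alpha$. Minimality of $x$ and convexity of $\varphi$ give, for $y\in B$,
$$\Phi(y)-\Phi(x)\ge t(\Phi(y)-\Phi(x))\ge t(a'-G(x))\cdot(y-x)-Ct|y-x|^{1+\alpha}.$$
Here $a'-G(x)=v_\lambda+O(r^\alpha)$. Hence $\Psi=\Phi-tl_\lambda$ satisfies the hypothesis of Lemma 2.2 on $B$, with $\tau=C_2t$ for a constant $C_2$. Put
$$s_\lambda=AC_2t\chi_{x_Q}-tl_\lambda.$$
Every minimizer $x'$ of $\Phi+s_\lambda$ on $B$ lies in $B(x_Q,C_1r)$. By (2.1), the vector $G'=-\nabla(w+\zeta+s_\lambda)(x')$ satisfies
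$$G'=(1-t)G(x)+ta'+O(r^\alpha)=(1-t)G_\lambda+ta(x_Q)+O(r^\alpha).$$
Since $r^\alpha=t^2$ and $(x,G(x))\in\Sigma$, inequality (3.1) yields $0<d(x',G')\le Ct$.

Thus $\zeta+s_\lambda\in D_\lambda$, where $D_\lambda$ is the event that $0<\Delta\le Ct$ and all minimizers $x'$ of $\Phi$ on $B$ satisfy
$$|x'-x_Q|\le C_1r,\qquad|G(x')-(1-t)G_\lambda-ta(x_Q)|\le Cr^\alpha.$$
The first inequality leaves boundedly many choices of $Q$, and the second then leaves boundedly many choices of $Q'$. Therefore $\sum_\lambda\mathbb P(D_\lambda)\le C\,\mathbb P(0<\Delta\le Ct)$.

Apply Lemma 2.1 with $\theta=1/K$. We have $K\|s_\lambda\|^2\le Ct^2K^2\sigma_K^{-2}\to0$, and $(Cr^{-2n})^\theta$ is bounded. Hence the outer probability of $E$ is at most
$$C\sum_\lambda\mathbb P(D_\lambda)^{1-\theta}\le C\,\mathbb P(0<\Delta\le Ct)^{1-1/K}.$$
The random variable $\Delta$ does not depend on $K$, so this tends to zero as $K\to\infty$. ∎

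*Proof of Theorem 1.2(c)* Write the term $k=16$ of (1.1) as $p\cdot T(y)$ with $p\in R^{2n}$, and fix all the other variables. The function $U(p)=\min_B\Phi$ is concave and Lipschitz. By Alexandrov's theorem, for almost every $p$ there is $C$ such that
$$U(p+v)\ge U(p)+\nabla U(p)\cdot v-C|v|^2\quad\text{for all }v.$$
For $y\in B$ we have $\Phi(y)+v\cdot T(y)\ge U(p+v)$. Optimizing in $v$ gives
$$\Phi(y)\ge U(p)+|T(y)-\nabla U(p)|^2/(4C).$$
Thus $T(x)=\nabla U(p)$. It remains to note that $|T(y)-T(x)|\ge c|y-x|$ for $y$ near $x$. ∎

*Proof of Theorem 1.1* Apply Theorem 1.2 with $w=0$, $F=(f_1,\dots,f_m)$ and $\varphi(z)=\max_iz_i$. Take for $M$, in turn, each of the manifolds on which the set $I$ of maximal coordinates is constant. There $\partial\varphi=\operatorname{conv}\{e_i:i\in I\}$. The normal space consists of the vectors supported in $I$ whose coordinates have zero sum. So (a), (b) and (c) become (i), (ii) and (iii). Prevalence is witnessed by the law of $(\zeta+b_i)_{i\le m}$, where $b$ is an independent standard Gaussian vector. ∎

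*Proof of Corollary 1.1* Let $p(z)$ be the largest coordinate or the largest eigenvalue of $z$. Accordingly, let $e$ be $(1,\dots,1)$ or the identity matrix. The function
$$v(\beta)=\inf\{w(y)+\zeta(y):\ y\in B,\ p(F(y)+b)\le\beta\}$$
is nonincreasing and bounded below. Moving $b$ along $e$ translates its argument. So for almost every $b$, either $v(0)=\infty$ or $v$ is differentiable at $0$.

In the latter case $v(\beta)\ge v(0)-L\beta$ for some integer $L\ge1$ and all $\beta\ge0$. Every constrained minimizer on $B$ then minimizes $w+\zeta+\varphi(F+b)$ on $B$, where $\varphi=L\max\{0,p\}$.

Apply Theorem 1.2 to each of these functions $\varphi$, and to each manifold $M$ of boundary points of $-\mathcal K$ with a given active set or rank. On $M$,
$$\partial\varphi(z)=\{y\in\mathcal K:\ y\cdot z=0,\ y\cdot e\le L\}.$$
This set is constant for the orthant. For matrices it is locally Lipschitz in $z$, because $\ker z$ locally has a smooth orthonormal basis. Its relative interior consists of strictly complementary multipliers. The three assertions now follow from (a), (b) and (c). ∎

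## 4 Proof of Theorem 1.3

Write $f=w+h$, $g=w-h$, $f_0=\xi+\psi$ and $g_0=\xi-\psi$. The objective becomes
$$\Phi=w+\xi+|h+\psi|.$$
The proof has four steps. In the first we build a tree whose nodes record increasingly accurate approximations to $\psi$, $\nabla\xi$ and $\nabla\psi$. We recover $\nabla\psi$ by recording $\nabla(\xi+\mu\psi)$ for two different values of $\mu$. In the second step we pass to the limit set of the tree. In the third we show that minimization over this set selects the correct branch. In the fourth we extend the functions to $R^n$.

Choose $s$ with
$$\max\{3,\ (2n+1)/(n-1),\ 1/\gamma\}<s<1/\alpha,$$
and define
$$\delta_k=2^{-k^2},\quad\varepsilon_k=k^{-2},\quad m_k=\varepsilon_k^2,\quad\rho_k=\delta_k^s,\quad\eta_k=\varepsilon_k^3\delta_{k+1},$$
$$\tau_k=\delta_k\rho_k/m_k,\qquad\kappa_k=\rho_k/(\varepsilon_k\delta_k),\qquad R_{k+1}=m_k\kappa_k\eta_{k+1}.$$
Up to factors $4^{o(k)}$, the quotients $R_k/\rho_k$, $\eta_k/\delta_k$ and $\tau_{k-1}/\tau_k$ equal $4^{(s-2)k}$, $4^{-k}$ and $4^{(1+s)k}$. By the choice of $s$, for large $k$,
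$$\delta_k\rho_k\le\eta_kR_k,\qquad\rho_k(\tau_{k-1}/\tau_k)^{1/n}\le\varepsilon_kR_k,\qquad(2R_k)^\gamma\le m_k\eta_{k+1}. \tag{4.1}$$
The quotients $R_{k+1}/\rho_k$ and $\delta_kR_k/\tau_{k-1}$ decay exponentially. We consider $k\ge k_0$, where $k_0$ is large in terms of $n,s,\gamma,\epsilon$, and put $\mu_k=\sum_{k_0\le j<k}m_j\le1/2$. In Steps 1–3 the constants $C$ depend only on $n$.

Choose a compact set $\Omega$ of pairs $(\xi,\psi)$ with $\nu(\Omega)>1-\epsilon/2$ which is bounded in $C^{1,\gamma}(B(0,1))$. The problem is homogeneous under multiplication of all functions by a positive number. We may therefore assume that this bound is as small as we wish, and in particular at most $1$.

**Step 1.** A node $\sigma$ of level $k$ carries vectors $x_\sigma,u_\sigma,q_\sigma$, numbers $t_\sigma,c_\sigma$, and a compact, possibly empty, set $\Omega_\sigma\subset\Omega$ on which
$$\begin{gathered}|\psi(x_\sigma)-t_\sigma|\le(\tfrac12-\varepsilon_{k-1})\tau_{k-1},\\ |\nabla(\xi+\mu_k\psi)(x_\sigma)-u_\sigma|\le n\eta_k,\qquad|\nabla\psi(x_\sigma)-q_\sigma|\le\delta_k.\end{gathered} \tag{4.2}$$
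By (4.1), the last two bounds hold throughout $B(x_\sigma,R_k)$ after their right-hand sides are doubled. The root has level $k_0$, zero data and the set $\Omega$.

Given $\sigma$, consider the integers $i$ with $|i|\tau_k\le\tau_{k-1}/2$. Traversing a cubic grid row by row, choose distinct points $y_i\in x_\sigma+\rho_k\mathbb Z^n$ with $|y_{i+1}-y_i|=\rho_k$. By (4.1) we can arrange that $|y_i-x_\sigma|\le C\varepsilon_kR_k$.

Let $\theta\in[0,1]$ and $\vartheta\in[0,1]^n$ be shifts, to be chosen below. The children $\sigma'$ of $\sigma$ are indexed by the pairs $(i,v)$ with $v\in\eta_{k+1}(\mathbb Z^n+\vartheta)$ and $|v|\le3m_k\delta_k$. Their data are
$$\begin{gathered}x_{\sigma'}=y_i-\kappa_kv,\qquad q_{\sigma'}=q_\sigma+v/m_k,\qquad u_{\sigma'}=u_\sigma+m_kq_{\sigma'},\\ t_{\sigma'}=t_\sigma+(i+\theta)\tau_k+q_\sigma\cdot(x_{\sigma'}-x_\sigma),\\ c_{\sigma'}=c_\sigma+\mu_k(t_{\sigma'}-t_\sigma)-u_\sigma\cdot(x_{\sigma'}-x_\sigma)+\kappa_k|v|^2/2.\end{gathered}$$
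Note that $B(x_{\sigma'},R_{k+1})\subset B(y_i,4\varepsilon_k\rho_k)\subset B(x_\sigma,R_k)$. For $(\xi,\psi)\in\Omega_\sigma$ put
$$\begin{aligned}e_i&=\psi(y_i)-t_\sigma-q_\sigma\cdot(y_i-x_\sigma)-(i+\theta)\tau_k,\\ v_i&=\nabla(\xi+\mu_{k+1}\psi)(y_i)-u_\sigma-m_kq_\sigma.\end{aligned}$$
Let $\Omega_{\sigma'}$ be the subset of $\Omega_\sigma$ on which
$$|e_i|\le(\tfrac12-2\varepsilon_k)\tau_k,\qquad|v_i-v|_\infty\le(\tfrac12-\varepsilon_k)\eta_{k+1}. \tag{4.3}$$

By (4.2), $|e_i-e_{i+1}-\tau_k|\le2m_k\tau_k$, so the sets $\Omega_{\sigma'}$ are disjoint. For $\theta=0$, the first $e_i$ exceeds $\tau_k$ and the last is negative. Hence the first condition in (4.3) holds for some $i$, unless $\theta$ lies in a set of measure at most $C\varepsilon_k$. Since $|v_i|\le2n\eta_k+2m_k\delta_k$, the second condition then holds for an admissible $v$, unless $\vartheta$ lies in a set of measure at most $2n\varepsilon_k$. By Fubini's theorem we can fix the shifts so that
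$$\sum_{\sigma'}\nu(\Omega_{\sigma'})\ge(1-C\varepsilon_k)\nu(\Omega_\sigma). \tag{4.4}$$

We check (4.2) for $\sigma'$. The first bound follows from $|\psi(x_{\sigma'})-t_{\sigma'}-e_i|\le2\delta_k\rho_k=2m_k\tau_k$. The second follows from (4.1) and (4.3). For the third, subtract the bounds on $\nabla(\xi+\mu_{k+1}\psi)-u_{\sigma'}$ and $\nabla(\xi+\mu_k\psi)-u_\sigma$ at $x_{\sigma'}$. This gives
$$m_k|\nabla\psi(x_{\sigma'})-q_{\sigma'}|\le3n\eta_k\le m_k\delta_{k+1}.$$

**Step 2.** Along an infinite branch, the quantities $x_\sigma$, $t_\sigma$, $c_\sigma$, $q_\sigma$ and $p_\sigma=u_\sigma-\mu_kq_\sigma$ have summable increments. Denote their limits by $z,t(z),c(z),q(z),p(z)$. If the last common node of two branches has level $k$, their limit points satisfy
$$R_{k+1}\le|y-z|\le2R_k. \tag{4.5}$$
So these functions are well defined on the compact set $Z\subset B(0,1/4)$ of limit points. For $z$ below $\sigma$ define
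$$\begin{aligned}T_\sigma(z)&=t(z)-t_\sigma-q_\sigma\cdot(z-x_\sigma),\\ L_\sigma(z)&=c(z)-c_\sigma-\mu_k(t(z)-t_\sigma)+u_\sigma\cdot(z-x_\sigma).\end{aligned}$$
If $z$ is below the child $\sigma'=(i,v)$, then
$$\begin{aligned}T_\sigma&=(i+\theta)\tau_k+T_{\sigma'}+m_k^{-1}v\cdot(z-x_{\sigma'}),\\ L_\sigma&=\kappa_k|v|^2/2+L_{\sigma'}+m_kT_{\sigma'}.\end{aligned} \tag{4.6}$$
Summing along the branch, we obtain
$$|T_\sigma|\le\tfrac12\tau_{k-1}+C\tau_k,\quad|T_\sigma-(i+\theta)\tau_k|\le(\tfrac12+Cm_k)\tau_k,\quad|L_\sigma|\le C\delta_k\rho_k. \tag{4.7}$$
Since $p_{\sigma'}-p_\sigma=-\mu_k(q_{\sigma'}-q_\sigma)$, we also have
$$|p(z)-p_\sigma|+|q(z)-q_\sigma|\le C\delta_k. \tag{4.8}$$

By (4.4), the pairs $(\xi,\psi)$ which belong to some $\Omega_\sigma$ at every level form a set of measure greater than $1-\epsilon$. Fix such a pair and let $z$ be the limit point of its branch. By (4.2),
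$$\psi(z)=t(z),\qquad\nabla\psi(z)=q(z),\qquad\nabla\xi(z)=p(z). \tag{4.9}$$

**Step 3.** On $Z$ put $\Phi=c+\xi+|\psi-t|$. Let $y\in Z\setminus\{z\}$, and let $\sigma$, of level $k$, be the last common node of $y$ and $z$. We show that
$$\Phi(y)-\Phi(z)\ge\eta_{k+1}R_{k+1}. \tag{4.10}$$
Let $z$ be below $\sigma'=(i,v)$ and $y$ below $\sigma''=(j,v')$. There are two cases.

Assume that $N=|i-j|\ge1$. Then $|y-z|\le2N\rho_k$. By (4.3) and (4.9),
$$|T_\sigma(z)-(i+\theta)\tau_k|\le(\tfrac12-2\varepsilon_k+Cm_k)\tau_k.$$
The number $e=\psi(y)-t(y)$ equals
$$[\psi(y)-\psi(z)-q_\sigma\cdot(y-z)]-[T_\sigma(y)-T_\sigma(z)].$$
Together with (4.7), this gives $|e|\ge(N-1+2\varepsilon_k-CNm_k)\tau_k\ge\varepsilon_kN\tau_k$. The function $l(x)=\xi(x)+\mu_k\psi(x)-u_\sigma\cdot x$ is $2n\eta_k$-Lipschitz on $B(x_\sigma,R_k)$. Therefore
$$\begin{aligned}\Phi(y)-\Phi(z)&=|e|-\mu_ke+l(y)-l(z)+L_\sigma(y)-L_\sigma(z)\\ &\ge N\delta_k\rho_k\big((2\varepsilon_k)^{-1}-C\big),\end{aligned}$$
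and (4.10) follows.

Assume now that $i=j$, so $v\ne v'$. Write $\eta=\eta_{k+1}$ and $\kappa=\kappa_k$. We have $\Phi\ge\Lambda:=c+\xi+\mu_{k+1}(\psi-t)$, with equality at $z$. Up to a constant, $\Lambda=L_\sigma-m_kT_\sigma+l'$, where
$$l'(x)=\xi(x)+\mu_{k+1}\psi(x)-(u_\sigma+m_kq_\sigma)\cdot x.$$
By (4.1), $|\nabla l'-v_i|\le2m_k\eta$ on $B(x_\sigma,R_k)$. Hence (4.6) gives
$$\begin{aligned}\Lambda(y)-\Lambda(z)={}&\tfrac\kappa2\big(|v'-v_i|^2-|v-v_i|^2\big)+(v_i-v')\cdot(y-x_{\sigma''})\\ &-(v_i-v)\cdot(z-x_{\sigma'})+L_{\sigma''}(y)-L_{\sigma'}(z)+O(m_k\eta|y-z|).\end{aligned}$$
By (4.3), applied to each coordinate, the first term is at least $\varepsilon_k\kappa\eta|v-v'|$. For the other terms we use
$$|v-v'|\ge\eta,\quad R_{k+1}=m_k\kappa\eta,\quad|y-z|\le2\kappa|v-v'|,\quad\delta_{k+1}\rho_{k+1}\le\eta R_{k+1}.$$
These show that their sum is at most $Cm_k\kappa\eta|v-v'|$ in absolute value. Thus $\Phi(y)-\Phi(z)\ge\varepsilon_k\kappa\eta^2/2$, and (4.10) holds again.

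**Step 4.** Let $y,z\in Z$ have a last common node $\sigma$ of level $k$. Note that $c(x)+p_\sigma\cdot x$ differs from $L_\sigma+\mu_kT_\sigma$ by a constant. By (4.7) and (4.8),
$$|t(y)-t(z)-q(z)\cdot(y-z)|+|c(y)-c(z)+p(z)\cdot(y-z)|\le C\tau_{k-1}=\delta_k^{1+s+o(1)},$$
$$|q(y)-q(z)|+|p(y)-p(z)|\le C\delta_k.$$
By (4.5), $|y-z|=\delta_k^{s+o(1)}$. Since $s\alpha<1$, the two left-hand sides are at most $C|y-z|^{1+\alpha}$ and $C|y-z|^\alpha$. These are the hypotheses of Whitney's extension theorem [13, Ch. VI]. It provides $W,h\in C^{1,\alpha}(R^n)$ with
$$W=c,\quad\nabla W=-p,\quad h=-t,\quad\nabla h=-q\quad\text{on }Z.$$

Let $P$ be the power $1+\alpha$ of the regularized distance to $Z$ [13, Ch. VI], normalized so that $P\ge\operatorname{dist}(\cdot,Z)^{1+\alpha}$. It belongs to $C^{1,\alpha}$ and vanishes on $Z$ together with its gradient. Set $w=W+A'P+P_0$, where $A'$ is a large number and $P_0\ge0$ is smooth and vanishes on $B(0,1/2)$.

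Return to the pair $(\xi,\psi)$ and its point $z$. Let $x\in B(0,1)\setminus Z$, let $y$ be a nearest point of $Z$, and put $d=|x-y|$. Then
$$\Phi(x)\ge\Phi(y)-\big(|\nabla\xi(y)-p(y)|+|\nabla\psi(y)-q(y)|\big)d+(A'-C)d^{1+\alpha}.$$
If $y=z$, this exceeds $\Phi(z)$ by (4.9). Otherwise (4.8), (4.10) and Young's inequality give
$$\Phi(x)-\Phi(z)\ge\eta_{k+1}R_{k+1}-C(A')^{-1/\alpha}\delta_k^{1+1/\alpha}.$$
Since $\eta_{k+1}R_{k+1}=\delta_k^{1+s+o(1)}$ and $s<1/\alpha$, a single large $A'$ makes this positive for all $k$.

Finally, the functions in $\Omega$ are uniformly bounded on bounded sets. So we can choose $P_0$ such that $\Phi(x)\ge|x|^2+\max_Z\Phi$ for all $|x|\ge1$ and all pairs in $\Omega$. Then $z$ is the unique global minimizer. By (4.9), $h+\psi$, $\nabla(h+\psi)$ and $\nabla(w+\xi)$ vanish at $z$. Theorem 1.3 is proved. ∎

## 5 Proof of Theorem 1.4

We may take $\alpha=(n-1)/(2n+1)$. Up to an additive constant, the perturbed objective is
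$$w(x)+u\cdot x+|h(x)+d\cdot x+\beta|.$$
At a local minimizer $x$ where the two functions have equal values and gradients, both gradients vanish. Hence
$$(u,d,\beta)=J(x):=(-\nabla w(x),\,-\nabla h(x),\ x\cdot\nabla h(x)-h(x)).$$
Fix a closed cube $B$ and let $V(u,d,\beta)$ be the minimum of the objective on $B$. This function is $1$-Lipschitz in $\beta$, so $\partial_\beta V$ exists almost everywhere. Let $Z$ be the set of $x\in B$ such that $x$ is a minimizer on $B$ for the parameter $J(x)$ and $\partial_\beta V(J(x))$ exists. It is sufficient to show that $|J(Z)|=0$.

Write $D_h(x,y)=h(y)-h(x)-\nabla h(x)\cdot(y-x)$. Let $x\in Z$, $(u,d,\beta)=J(x)$ and $\mu=\partial_\beta V(J(x))$. Evaluating the objective at $y\in B$ gives
$$V(u,d,\beta-D_h(x,y))\le V(u,d,\beta)+D_w(x,y).$$
Therefore $D_{w+\mu h}(x,y)\ge-o(|y-x|^{1+\alpha})$ as $y\to x$.

Fix an integer $N\ge1$. Approximating $\mu$ by rationals, we cover $Z$ by countably many disjoint Borel sets $Y_j\subset B$ with the following property. For some $\mu_j\in[-1,1]$ and $r_j>0$, the function $L=w+\mu_jh$ satisfies
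$$D_L(x,y)\ge-N^{-2}|y-x|^{1+\alpha}\quad(x\in Y_j,\ y\in B,\ |y-x|\le r_j). \tag{5.1}$$

Let $Q\subset B$ be a cube of side $r$ and diameter at most $r_j$ such that $S=Y_j\cap Q$ is nonempty. Subtracting a linear function from $L$, we may assume that $|\nabla L|\le Cr^\alpha$ on $Q$. The function
$$U(y)=\sup_{x\in S}\{L(x)+\nabla L(x)\cdot(y-x)\}$$
is convex and $Cr^\alpha$-Lipschitz on $R^n$. By (5.1), $U\le L+\eta$ on $S$, where $\eta=CN^{-2}r^{1+\alpha}$.

Divide $Q$ into $N^n$ cubes $Q_l$ of side $\rho=r/N$, with centers $y_l$. Choose $p_l\in\partial U(y_l)$ and put
$$b_l=\sum_{i=1}^n\big(U(y_l+2n\rho e_i)+U(y_l-2n\rho e_i)-2U(y_l)\big).$$
The nonnegative convex function $U(y)-U(y_l)-p_l\cdot(y-y_l)$ is at most $b_l$ at the points $y_l\pm2n\rho e_i$. Hence it is at most $b_l$ whenever $|y-y_l|_\infty\le2\rho$. For $x\in S\cap Q_l$ and a unit vector $e$ it follows that
$$\rho(\nabla L(x)-p_l)\cdot e\le U(x+\rho e)-U(x)+\eta-\rho\,p_l\cdot e\le b_l+\eta.$$
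Telescoping along the rows of the grid gives $\sum_lb_l\le CN^{n-1}\rho r^\alpha$.

The map $(u,d,\beta)\mapsto(u+\mu_jd,\ d,\ \beta+d\cdot y_l)$ preserves volume. It sends $J(S\cap Q_l)$ into a product of balls of radii $(b_l+\eta)/\rho$, $C\rho^\alpha$ and $C\rho^{1+\alpha}$. The first radius can also be replaced by $C\rho^\alpha$. Since $(2n+1)\alpha+1=n$, we obtain
$$|J(S)|\le C\rho^{n-1-\alpha}\sum_l(b_l+\eta)\le CN^{\alpha-1}|Q|.$$

Cover $Y_j$ by such cubes $Q$ of total volume at most $|Y_j|+2^{-j}$, and sum over $j$. This gives $|J(Z)|\le CN^{\alpha-1}(|B|+1)$, with $C$ independent of $N$. Letting $N\to\infty$ completes the proof of Theorem 1.4. ∎
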